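# Stability and False Convergence of Untruncated Anderson Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an affine map $g(x)=Ax+b$, untruncated Anderson acceleration reproduces GMRES as long as GMRES does not stagnate. We ask whether this equivalence survives small errors when GMRES converges steadily. The answer depends on $C=A(I-A)^{-1}$. We first express the Anderson coefficients through principal minors of a compression of $C$. If the numerical radius of $C$ is less than one, the coefficients are bounded independently of depth and dimension, and the method is backward stable: with errors of size $\epsilon$ in the evaluations, least-squares solves, and updates, it is exact GMRES for a perturbed operator until the residual is $O(\epsilon)$. If the numerical range of $C$ is at distance greater than one from the origin and the Krylov space is infinite-dimensional, then arbitrarily small changes of $b$ after the first step make the iterates converge to $g(x_0)$, which is not a solution. An exact formula gives the finite-dimensional counterpart. For contractions with $\|A\|\le c$, stability with a constant depending only on $c$ holds for $c<1/2$ and fails for $c>1/2$. When $I-A$ is coercive, enough over-relaxation puts the problem in the stable class, and enough damping puts it in the unstable one.

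**Key words.** Anderson acceleration, GMRES, backward stability, inexact function evaluations, numerical range, relaxation

**AMS subject classifications.** 65F10, 65G50, 65H10

## 1. Introduction

We study the response of Anderson acceleration [1] to small errors when it is applied without truncation to the following problem.

**Problem LFP.** Let $A$ be a bounded linear operator on a real Hilbert space $\mathcal H$, such as $\mathbb R^n$, with $B\equiv I-A$ boundedly invertible. Given $b\in\mathcal H$, find the solution $x_*$ of $x=g(x)\equiv Ax+b$.

With $f(x)\equiv g(x)-x=b-Bx$, the method is as follows.

> **Algorithm AA.** Untruncated Anderson acceleration.
>
> Given $x_0$. For $k=0,1,\ldots$
>
> - Set $f_k=f(x_k)$.
> - Choose $\alpha^{(k)}$ to minimize $\|\sum_{i=0}^k\alpha_if_i\|$ subject to $\sum_{i=0}^k\alpha_i=1$.
> - Set $x_{k+1}=\sum_{i=0}^k\alpha_i^{(k)}(x_i+f_i)$.

Walker and Ni [17] proved that this algorithm is essentially equivalent to GMRES [12] for $Bx=b$. They also showed that it breaks down when GMRES stagnates, and for this reason they cautioned against using it in place of GMRES. Potra and Engler [10] characterized the breakdown completely. This leaves a natural question. *If GMRES is far from stagnation, is Algorithm AA a stable way of carrying it out?* We show that it can be stable or severely unstable, and we identify the quantity responsible.

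Existing analyses place hypotheses on quantities produced by the run. For contractions and general depth, Toth and Kelley [16] prove local convergence assuming that $\sum_i|\alpha_i^{(k)}|$ stays bounded. Toth et al. [15] make the same assumption for inaccurate evaluations. Pollock and Rebholz [9] assume quantitative independence of the residual differences. Closest to our subject, Lupo Pasini and Laiu [8] analyze the untruncated method with inexact calculations, and their tolerances involve the smallest singular value of the least-squares matrix. Alternatively, one can change the algorithm by constraining the coefficients [2]. The coefficient sum is also the classical measure of stability for vector extrapolation [13]. Recently, Quartz, Liu, and De Sterck [11] showed that no Lipschitz bound guarantees global convergence on nonlinear maps at any fixed depth $m\ge2$.

Our goal is to decide stability from the operator alone, uniformly in the depth. The relevant operator is
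$$C\equiv AB^{-1}=B^{-1}-I .$$
In section 2, we derive an exact formula for the coefficients and use it to bound them above or below in terms of $C$. In section 3, we prove backward stability when the numerical range of $C$ is inside the unit disk, and in a somewhat larger class. In section 4, we solve a perturbed iteration exactly and exhibit convergence to a wrong point when the numerical range is outside the disk. In section 5, we draw consequences for contractions, self-adjoint operators, and relaxation. Section 6 is a summary.

We write $W(\cdot)$ for the numerical range, taken over the complexification of $\mathcal H$, and $w(\cdot)$ for the numerical radius. Recall that $\|M\|\le2w(M)$. The trace norm is $\|\cdot\|_{\rm tr}$, and $\|\alpha\|_1=\sum_i|\alpha_i|$. An operator $B$ is *coercive* if $\langle Bv,v\rangle\ge\mu\|v\|^2$ for some $\mu>0$ and all $v$. We assume $x_0\ne x_*$.

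## 2. The coefficients on linear problems

Set $r_k\equiv\sum_i\alpha_i^{(k)}f_i$ and $\rho_k\equiv\|r_k\|$. Since $g$ is affine,
$$f_0=r_0,\qquad f_{k+1}=Ar_k. \tag{2.1}$$
We use Theorem 2.2 of [17] in the following form. If the GMRES residuals of steps $0,\ldots,k-1$ are nonzero and strictly decreasing in norm, then $r_j$ is the $j$th GMRES residual for every $j\le k$. The proof involves only finite-dimensional Krylov spaces and is valid in $\mathcal H$.

Let $\mathcal K_j\equiv\operatorname{span}\{r_0,\ldots,A^{j-1}r_0\}$ and $\mathcal W_j\equiv B\mathcal K_j$. Suppose that GMRES decreases the residual norm strictly through step $k$. Then $r_0-r_j$ is the orthogonal projection of $r_0$ onto $\mathcal W_j$. Hence, with
$$d_j\equiv\|r_{j-1}-r_j\|,\qquad q_j\equiv(r_{j-1}-r_j)/d_j ,$$
the vectors $q_1,\ldots,q_j$ are an orthonormal basis of $\mathcal W_j$, and
$$\langle r_i,q_j\rangle=d_j\quad(i<j),\qquad \langle r_i,q_j\rangle=0\quad(i\ge j). \tag{2.2}$$
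Up to signs, this is the basis of simpler GMRES [18]. Define the $k\times k$ matrix $T$ by $T_{ij}=\langle Cq_j,q_i\rangle$. Let $T_{>j}$ be its principal submatrix with indices $j+1,\ldots,k$, and set
$$D_j\equiv\det(-T_{>j})\quad(0\le j<k),\qquad D_k\equiv1 .$$

**Theorem 2.1.** *Suppose that GMRES decreases the residual norm strictly through step $k$, and set $\gamma_j\equiv\alpha_0^{(k)}+\cdots+\alpha_j^{(k)}$. Then*
$$\gamma_0=D_0,\qquad (1+T_{jj})\,\gamma_j=D_j-D_{j-1}\quad(1\le j\le k). \tag{2.3}$$

*Remark 2.2.* The numbers $\gamma_0,\ldots,\gamma_{k-1}$ are the unknowns of the least-squares problem in the form used in practice [17, eq. (3.1)]. The identity $\gamma_0=D_0$ restates the known fact that the zeros of the GMRES polynomial are harmonic Ritz values [5]. We have not seen the remaining identities before.

*Proof.* We drop the superscript on $\alpha$. For $j\le k$ we have $\mathcal K_j=\operatorname{span}\{r_0\}\oplus\mathcal W_{j-1}$, the sum being direct because $r_{j-1}\ne0$. Since $B^{-1}q_j\in\mathcal K_j$, we can write
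$$B^{-1}q_j=h_jr_0+\sum_{i<j}U_{ij}q_i$$
with $U$ strictly upper triangular. By (2.2), $-T=(I-U)-dh^T$, and in particular $1+T_{jj}=d_jh_j$. Set $\zeta_j\equiv d_j\gamma_j$ for $1\le j\le k$. The theorem follows from two claims.

*Claim 1.* $h^T\zeta=1-\alpha_0$ and $(I-U)\zeta=d$.

*Claim 2.* $D_j=1-\sum_{i>j}h_i\zeta_i$ for $0\le j\le k$.

Indeed, these give $D_0=\alpha_0$ and $D_j-D_{j-1}=h_jd_j\gamma_j$.

To prove Claim 1, let $y=\sum_{i=1}^k\alpha_ir_{i-1}\in\mathcal K_k$. By (2.1), $r_k=\alpha_0r_0+Ay$, so $By=\alpha_0r_0+y-r_k$. From (2.2),
$$\langle y,q_j\rangle=d_j(\gamma_j-\alpha_0),\qquad \langle By,q_j\rangle=\zeta_j .$$
Since $By\in\mathcal W_k$, we have $By=\sum_j\zeta_jq_j$, and therefore
$$y=(h^T\zeta)\,r_0+\sum_i(U\zeta)_i\,q_i .$$
By its definition, $y\in(1-\alpha_0)r_0+\mathcal W_{k-1}$. Thus $h^T\zeta=1-\alpha_0$. Taking the inner product of the last display with $q_j$ gives $\zeta_j-\alpha_0d_j=(1-\alpha_0)d_j+(U\zeta)_j$, which is the second assertion.

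To prove Claim 2, note that $I-U$ is unit upper triangular. Its trailing blocks therefore have determinant one, and Claim 1 gives $(I-U)_{>j}\,\zeta_{>j}=d_{>j}$. The determinant formula for a rank-one update yields
$$\det(-T_{>j})=1-h_{>j}^T(I-U)_{>j}^{-1}d_{>j}=1-h_{>j}^T\zeta_{>j}.\qquad\square$$

Formula (2.3) separates two possible sources of large coefficients. The vector $B^{-1}q_j-h_jr_{j-1}$ lies in $\mathcal W_{j-1}$ and so is orthogonal to $r_{j-1}$. Hence $|1+T_{jj}|\le\|B^{-1}\|d_j/\rho_{j-1}$, and near-stagnation makes the factor on the left of (2.3) small. The determinants on the right can grow exponentially without any stagnation. We consider two classes of operators.

*Assumption 2.3 (stable class).* There are $a\in(0,1]$, $\theta\in(0,1)$, and $\tau\ge0$ such that

- $\langle B^{-1}v,v\rangle\ge a\|v\|^2$ for all $v\in\mathcal H$;
- $C=C_0+C_1$, with $w(C_0)\le\theta$ and $\|C_1\|_{\rm tr}\le\tau$.

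*Assumption 2.4 (unstable class).* There is $\Theta>1$ such that $|z|\ge\Theta$ for all $z\in W(C)$.

If $w(C)\le\theta<1$, then Assumption 2.3 holds with $\tau=0$ and $a=1-\theta$. The term $C_1$ allows for outlying eigenvalues.

Both assumptions exclude stagnation. If $|\langle B^{-1}u,u\rangle|\ge a\|u\|^2$ for all $u$, then taking $u=Bv$ gives $|\langle Bv,v\rangle|\ge s\|Bv\|\|v\|$ for $0<s\le a/\|B^{-1}\|$. Comparison of GMRES with a line search, as in [4], then gives
$$\rho_j^2\le(1-s^2)\rho_{j-1}^2 . \tag{2.4}$$
Under Assumption 2.4, we can take $a=\Theta-1$. Under Assumption 2.3, we have $\|B^{-1}\|\le3+\tau$, so we can take $s=a/(3+\tau)$. In that case also $\|B\|\le1/a$ and $\|A\|\le2/a$.

**Corollary 2.5.** *Let $k\ge1$ and $r_{k-1}\ne0$. Under Assumption 2.3,*
$$\|\alpha^{(k)}\|_1\le M\equiv1+\frac{2\theta(1+\theta)e^{\tau/\theta}}{a(1-\theta)} .$$
*Under Assumption 2.4, $|\alpha_0^{(k)}|\ge\Theta^k$.*

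*Proof.* By Schur's triangularization, the eigenvalues of $T_{>j}$ are $\langle Cv_i,v_i\rangle$ for some orthonormal complex vectors $v_1,\ldots,v_{k-j}$. Under Assumption 2.4, this gives $|D_0|\ge\Theta^k$.

Under Assumption 2.3, $\sum_i|\langle C_1v_i,v_i\rangle|\le\tau$, and so
$$|D_j|\le\prod_i\big(\theta+|\langle C_1v_i,v_i\rangle|\big)\le e^{\tau/\theta}\theta^{k-j}.$$
Since $1+T_{jj}\ge a$ and $a\le1$, (2.3) gives $|\gamma_j|\le e^{\tau/\theta}(1+\theta)\theta^{k-j}/a$ for $0\le j\le k$. The bound follows from $\|\alpha^{(k)}\|_1\le1+2\sum_{j<k}|\gamma_j|$. $\square$

We also need to control the conditioning of the least-squares problem. Part (i) below is a version of the observation in [7] that steadily decreasing residuals form a well-conditioned basis after scaling.

**Lemma 2.6.** *Suppose that Assumption 2.3 holds, $s=a/(3+\tau)$, $k\ge1$, and $r_{k-1}\ne0$.*

(i) *For all $c\in\mathbb R^k$, $\ \|c\|_1\le\dfrac{2}{s^2\rho_{k-1}}\big\|\sum_{i<k}c_ir_i\big\|$.*

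(ii) *For all $e\in\mathbb R^{k+1}$ with $\sum_ie_i=0$, $\ \|e\|_1\le\dfrac{2M}{s^2\rho_{k-1}}\big\|\sum_{i\le k}e_if_i\big\|$.*

*Proof.* Let $v=\sum_{i\le k}c_ir_i$, where either $c_k=0$ or $\sum_ic_i=0$. Set $\sigma_j=c_0+\cdots+c_{j-1}$. In both cases $\|c\|_1\le2\sum_{j=1}^k|\sigma_j|$.

Summation by parts gives $v=\sum_{j=1}^k\sigma_jy_j$. Here $y_j=d_jq_j$, except that $y_k=r_{k-1}$ in the first case. The $y_j$ are orthogonal, and (2.4) gives $\|y_j\|\ge s\rho_{j-1}$ and $\sum_j\|y_j\|^{-2}\le s^{-4}\rho_{k-1}^{-2}$. By the Cauchy–Schwarz inequality, $\|c\|_1\le2\|v\|/(s^2\rho_{k-1})$. This proves (i).

For (ii), note that $\alpha_j^{(j)}\ne0$ for $1\le j\le k$, since $\rho_j<\rho_{j-1}$. Thus $\alpha^{(0)},\ldots,\alpha^{(k)}$, padded with zeros, form a basis of $\mathbb R^{k+1}$. Write $e=\sum_jc_j\alpha^{(j)}$. Then $\sum_jc_j=0$, $\sum_ie_if_i=\sum_jc_jr_j$, and $\|e\|_1\le M\|c\|_1$. $\square$

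## 3. Stability

We now allow errors in every step of the algorithm. Tildes mark quantities of the inexact run.

> **Algorithm IAA.** Inexact Anderson acceleration.
>
> Given $\tilde x_0=x_0$. For $k=0,1,\ldots$
>
> - Set $\tilde f_k=f(\tilde x_k)+\delta_k$.
> - Choose $\tilde\alpha^{(k)}$ to minimize $\|\sum_{i=0}^k\alpha_i(\tilde f_i+\eta_i^{(k)})\|$ subject to $\sum_{i=0}^k\alpha_i=1$.
> - Set $\tilde x_{k+1}=\sum_{i=0}^k\tilde\alpha_i^{(k)}(\tilde x_i+\tilde f_i)+\xi_k$.

We say that the errors have *size* $\epsilon$ if
$$\|\delta_k\|\le\epsilon,\qquad\|\eta_i^{(k)}\|\le\epsilon,\qquad\|B\xi_k\|\le\epsilon\|\tilde\alpha^{(k)}\|_1 .$$
They are otherwise arbitrary and may depend on the run. Since $f$ is affine,
$$f(\tilde x_{k+1})=A\sum_i\tilde\alpha_i^{(k)}\tilde f_i-\sum_i\tilde\alpha_i^{(k)}\delta_i-B\xi_k . \tag{3.1}$$
Let $\tilde r_k$ be the point of least norm in the affine hull of $\tilde f_0,\ldots,\tilde f_k$, and let $\tilde\rho_k\equiv\|\tilde r_k\|$.

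**Theorem 3.1.** *Suppose that Assumption 2.3 holds. There are constants $K$ and $s\in(0,1)$, depending only on $a,\theta,\tau$, with the following property. Let the errors have size $\epsilon>0$, and let $k_*$ be the first index with $\tilde\rho_{k_*}<K\epsilon$. Then for $0\le k\le k_*$:*

(a) *$\tilde r_0,\ldots,\tilde r_k$ are the exact GMRES residuals for an operator $B-E_k$ and the initial residual $\tilde f_0$, where $E_0=0$ and $\|E_k\|\le K\epsilon/\tilde\rho_{k-1}$;*

(b) *$\|\tilde\alpha^{(k)}\|_1\le K$ and $\|f(\tilde x_{k+1})-A\tilde r_k\|\le K\epsilon$;*

(c) *$\tilde\rho_k\le(1-s^2)^{k/2}\|\tilde f_0\|$.*

*In particular, $k_*$ is finite and*
$$\|f(\tilde x_{k_*+1})\|\le(1+\|A\|)K\epsilon . \tag{3.2}$$

*Remark 3.2.* Nothing is assumed about the computed coefficients or the conditioning of the least-squares problems, and $K$ does not depend on the dimension or on $k$. By (a), $\tilde\rho_k\le\|p(A+E_k)\|\|\tilde f_0\|$ for every polynomial $p$ of degree at most $k$ with $p(1)=1$. This is usually much sharper than (c). The idea of viewing an inexact run as an exact run for a perturbed operator comes from inexact Krylov theory [14]. The difficulty here is that $E_k$ is controlled by the coefficients, while the coefficients are controlled by $A+E_k$.

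*Proof.* Set $\nu=3+\tau$ and $\omega=\min\{a,1-\theta\}/(4\nu^2)$. If $\|E\|\le\omega$, then
$$\|(B-E)^{-1}-B^{-1}\|\le2\nu^2\omega=\tfrac12\min\{a,1-\theta\}.$$
So $A+E$ satisfies Assumption 2.3 with parameters $a/2$, $(1+\theta)/2$, and $\tau$. Let $M$ and $s$ be the constants of Corollary 2.5 and Lemma 2.6 for these parameters, and set
$$L=\frac{2M}{s^2},\qquad L_1=\frac{13L}{a},\qquad K=\max\Big\{5L^2,\ \frac{2L_1}{s^2\omega}\Big\}.$$
We prove the following claims together by induction on $k\le k_*$.

*Claim 1.* There is an operator $E_k$ such that $\tilde f_{j+1}=(A+E_k)\tilde r_j$ for $j<k$. Moreover, $E_0=0$, and $\|E_k\|\le\omega K\epsilon/\tilde\rho_{k-1}\le\omega$ for $k\ge1$.

*Claim 2.* $\|\tilde\alpha^{(k)}\|_1\le L$, and both $f(\tilde x_{k+1})$ and $\tilde f_{k+1}$ are within $L_1\epsilon$ of $A\tilde r_k$.

By (2.1), Claim 1 says that $\tilde f_0,\ldots,\tilde f_k$ are the residuals of an exact run of Algorithm AA with $A+E_k$ in place of $A$. It therefore gives (a) and (c), and it makes section 2 applicable to these vectors. Claim 2 gives (b).

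For $k=0$, Claim 1 is empty and Claim 2 follows from (3.1). Let $1\le k\le k_*$, so that $\tilde\rho_{k-1}\ge K\epsilon$, and assume both claims for smaller indices.

By Claim 1 for $k-1$, Lemma 2.6(i) applies to $\tilde r_0,\ldots,\tilde r_{k-1}$. In particular, these vectors are independent. Define $E_k\tilde r_j=\tilde f_{j+1}-A\tilde r_j$ for $j<k$, and let $E_k$ vanish on the orthogonal complement of their span. Claim 2 for $j<k$ and the lemma give
$$\|E_k\|\le\frac{2L_1\epsilon}{s^2\tilde\rho_{k-1}}\le\frac{\omega K\epsilon}{\tilde\rho_{k-1}}.$$
This proves Claim 1 for $k$.

Now write $\tilde r_k=\sum_i\bar\alpha_i\tilde f_i$ with $\sum_i\bar\alpha_i=1$. Corollary 2.5, applied to $A+E_k$, gives $\|\bar\alpha\|_1\le M$. Put
$$e=\tilde\alpha^{(k)}-\bar\alpha,\qquad v=\sum_ie_i\tilde f_i,\qquad u=\sum_ie_i\eta_i^{(k)},\qquad u_0=\sum_i\bar\alpha_i\eta_i^{(k)} .$$
Lemma 2.6(ii) gives $\|e\|_1\le L\|v\|/\tilde\rho_{k-1}$. Hence $\|u\|\le L\epsilon\|v\|/\tilde\rho_{k-1}\le\|v\|/2$, and so $\|v\|\le2\|v+u\|$.

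Optimality of $\bar\alpha$ and of $\tilde\alpha^{(k)}$ gives, respectively,
$$\langle\tilde r_k,v\rangle=0,\qquad\langle\tilde r_k+u_0+v+u,\ v+u\rangle=0 .$$
Since $\tilde\rho_k\le\tilde\rho_{k-1}$, it follows that
$$\|v+u\|^2\le\tilde\rho_k\|u\|+M\epsilon\|v+u\|\le(2L+M)\,\epsilon\,\|v+u\| .$$
Thus $\|v\|\le5L\epsilon$ and $\|e\|_1\le5L^2\epsilon/\tilde\rho_{k-1}\le1$, whence $\|\tilde\alpha^{(k)}\|_1\le M+1\le L$.

Finally, (3.1) gives $\|f(\tilde x_{k+1})-A\tilde r_k\|\le(5\|A\|+2)L\epsilon$. Adding $\delta_{k+1}$ and using $\|A\|\le2/a$ proves Claim 2. $\square$

If $w(C)\le\theta<1$, the proof gives $K=O((1-\theta)^{-8})$. We have not tried to optimize the exponent.

## 4. False convergence

In this section, we show that growth of the coefficients causes actual failure. We take $\eta_i^{(k)}=\xi_k=0$ and
$$\delta_0=0,\qquad\delta_k=-tAr_0\quad(k\ge1), \tag{4.1}$$
where $t$ is a small real number. Thus $b$ is replaced by $b-tAr_0$ after the first step. Equivalently, we solve the problem with the new $b$ and make one error, in the first evaluation. Quantities without tildes refer to the exact run. Note that $\tilde x_1=x_1=g(x_0)$.

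We assume throughout this section that GMRES does not stagnate before it terminates. Let $N\le\infty$ be the dimension of $\operatorname{span}\{r_0,Ar_0,\ldots\}$. For $j<N$, let $\phi_j$ be a polynomial of degree $j$, chosen so that the vectors $\phi_j(A)r_0$ are orthonormal. If $N<\infty$, let $\chi$ be the minimal polynomial of $r_0$. Define
$$\ell(p)\equiv p(1)-t\,p(0),\qquad P_k\equiv\alpha_0^{(k)} .$$

We call $t\ne0$ *admissible* if $\ell(\phi_j)\ne0$ for all $j<N$ and, when $N<\infty$, also $\ell(\chi)\ne0$. Since $\rho_k^{-2}=\sum_{j\le k}\phi_j(1)^2$ and there is no stagnation, each $\phi_j(1)$ is nonzero. Also $\chi(1)\ne0$, because $B$ is invertible. Hence all but countably many $t$ are admissible.

**Theorem 4.1.** *Suppose that GMRES does not stagnate, the errors are given by (4.1), and $t$ is admissible. Then the least-squares problems of all steps $k\le N$ have unique solutions, and the following hold.*

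(a) *If $k<N$ and $|tP_k|>1$, then*
$$\tilde\rho_k\le\frac{|1-t|\,\rho_k}{|tP_k|-1},\qquad\|f(\tilde x_{k+1})-f(x_1)\|\le\frac{2|1-t|\,\|A\|\,\|r_0\|}{|tP_k|-1}.$$

(b) *If $N<\infty$, then $\tilde\rho_N=0$ and*
$$\tilde x_{N+1}-x_*=\frac{t(1-P_N)}{1-tP_N}\,(x_1-x_*). \tag{4.2}$$

*In particular, suppose that $N=\infty$ and $|P_k|\to\infty$; the latter holds under Assumption 2.4. Then $\tilde\rho_k\to0$ and $\tilde x_k\to x_1\ne x_*$.*

*Proof.* By scaling, we may assume $\|r_0\|=1$. For $k<N$, let $\tilde p_k$ minimize $\|p(A)r_0\|$ among polynomials of degree at most $k$ with $\ell(p)=1-t$. Explicitly,
$$\tilde p_k=(1-t)\,\frac{\sum_{j\le k}\ell(\phi_j)\phi_j}{\sum_{j\le k}\ell(\phi_j)^2}. \tag{4.3}$$
If $N<\infty$, the unique minimizer for $k=N$ is $\tilde p_N=(1-t)\chi/\ell(\chi)$. By admissibility, $\deg\tilde p_k=k$ and $t\ne1$. Set
$$\psi_0=1,\qquad\psi_{k+1}(z)=z\big(\tilde p_k(z)-t\,\tilde p_k(0)\big).$$
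Then $\deg\psi_k=k$ and $\ell(\psi_k)=1-t$ for all $k$, and $\psi_k(0)=0$ for $k\ge1$.

We claim that $\tilde f_k=\psi_k(A)r_0$ and $\tilde r_k=\tilde p_k(A)r_0$. The first identity holds for $k=0$; suppose it holds through index $k$. The affine combinations of $\psi_0,\ldots,\psi_k$ are exactly the polynomials $p$ of degree at most $k$ with $\ell(p)=1-t$. The coefficients of such a combination are unique, and that of $\psi_0$ is $p(0)$. Hence $\tilde r_k=\tilde p_k(A)r_0$ and $\tilde\alpha_0^{(k)}=\tilde p_k(0)$. By (3.1),
$$f(\tilde x_{k+1})=Ay_k,\qquad y_k\equiv\tilde r_k+t\big(1-\tilde p_k(0)\big)r_0=\tilde r_k+\big(1-\tilde p_k(1)\big)r_0 . \tag{4.4}$$
Adding $\delta_{k+1}$ gives $\tilde f_{k+1}=\psi_{k+1}(A)r_0$, which completes the induction.

The same argument with $t=0$ shows that $P_k$ is the value at $0$ of the corresponding minimizer. In particular, $P_N=\chi(0)/\chi(1)$. Therefore $\tilde p_N(0)=(1-t)P_N/(1-tP_N)$. Since $f(x_1)=Ar_0$, (4.4) gives (b).

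For $k<N$, let $\mathbf u=(\phi_j(1))_{j\le k}$, $\mathbf v=(\phi_j(0))_{j\le k}$, and $\Lambda_k=|\mathbf v|/|\mathbf u|$, where $|\cdot|$ is the Euclidean norm. Then $|\mathbf u|=1/\rho_k\ge1$ and $P_k=\mathbf u\cdot\mathbf v/|\mathbf u|^2$, so $\Lambda_k\ge|P_k|$. From (4.3),
$$\tilde\rho_k=\frac{|1-t|}{|\mathbf u-t\mathbf v|},\qquad|\tilde p_k(1)|\le\frac{|1-t|\,|\mathbf u|}{|\mathbf u-t\mathbf v|},\qquad|\mathbf u-t\mathbf v|\ge|\mathbf u|\,(|tP_k|-1).$$
By (4.4), $f(\tilde x_{k+1})-f(x_1)=A(\tilde r_k-\tilde p_k(1)r_0)$, and (a) follows. The last assertion follows from (a), the invertibility of $B$, and the fact that $Ar_0\ne0$ when $N=\infty$. $\square$

For example, let $A$ be a symmetric $40\times40$ matrix with distinct eigenvalues in $[0.75,0.9]$, and let $r_0$ have a nonzero component along every eigenvector. The Chebyshev bound gives $\rho_k\le2(0.23)^k\rho_0$, and the exact run reaches $x_*$ at $x_{41}$. On the other hand, $|P_{40}|\ge3^{40}>1.2\cdot10^{19}$. By (4.2), every admissible $t\in[10^{-16},1)$ gives
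$$\|\tilde x_{41}-x_1\|<10^{-3}\,\|x_1-x_*\| .$$
The method reports a zero least-squares residual and has essentially returned to its first iterate.

One might hope to stop at a good iterate before the return. The next result shows that there need not be any iterate with the accuracy (3.2).

**Theorem 4.2.** *Suppose that Assumption 2.4 holds and $N=\infty$. For every $K$ and all sufficiently small $\kappa>0$, there is an admissible $t\in[\kappa/2,\kappa]$ for which the run with errors (4.1) satisfies $\|f(\tilde x_k)\|\ge Kt\|r_0\|$ for all $k\ge0$.*

*Proof.* Again let $\|r_0\|=1$. The operator $A=CB$ is bounded below and $K$ is arbitrary, so by (4.4) it suffices to prove such a bound for $\|y_k\|$. We use two estimates.

First, $y_k=p(A)r_0$ with $\deg p\le k$ and $p(1)=1$, so $\|y_k\|\ge\rho_k$. This handles any fixed number of steps when $\kappa$ is small.

Second, $\langle r_0,\tilde r_k\rangle=\tilde\rho_k^2$, because $r_0=\tilde f_0$ lies in the affine hull that defines $\tilde r_k$. The distance from $r_0$ to the span of $\tilde r_k$ is therefore $(1-\tilde\rho_k^2)^{1/2}$, and
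$$\|y_k\|\ge t\,|1-\tilde p_k(0)|\,(1-\tilde\rho_k^2)^{1/2}.$$
For $k\ge1$ and small $t$, continuity in $t$ gives $\tilde\rho_k\le\tilde\rho_1\le(1+\rho_1)/2<1$.

It thus suffices to show the following. For any $K\ge1$ there is a $k_0$ such that, for all small $\kappa$, some admissible $t\in[\kappa/2,\kappa]$ satisfies $|\tilde p_k(0)|>K$ for all $k\ge k_0$.

Let $t_k=P_k/\Lambda_k^2$. Since $\Lambda_k\ge|P_k|\ge\Theta^k$, we have $|t_k|\le\Theta^{-k}$ and $\Lambda_k^{-2}\le\Theta^{-k}|t_k|$. For $0<t\le1/2$, (4.3) gives
$$|\tilde p_k(0)|=(1-t)\frac{|\mathbf v|^2\,|t-t_k|}{|\mathbf u-t\mathbf v|^2}\ge\frac{|t-t_k|}{4(\Lambda_k^{-2}+t^2)} .$$
Hence $|\tilde p_k(0)|\le K$ implies
$$|t-t_k|\le4K\big(\Theta^{-k}|t_k|+t^2\big). \tag{4.5}$$

Take $k_0\ge1$ and $\kappa$ with $16K\Theta^{-k_0}\le1$ and $16K\kappa\le1$. If (4.5) holds with $k\ge k_0$ and $t\in[\kappa/2,\kappa]$, then $|t-t_k|\le(|t_k|+t)/4$. This forces $\kappa/4\le|t_k|\le2\kappa$, and so $k\le\log(4/\kappa)/\log\Theta$. For each such $k$, (4.5) confines $t$ to an interval of length $8K(2\Theta^{-k}\kappa+\kappa^2)$. The excluded values of $t$ therefore have measure at most
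$$\frac{16K\Theta^{-k_0}}{1-\Theta^{-1}}\,\kappa+\frac{8K\log(4/\kappa)}{\log\Theta}\,\kappa^2 .$$
This is less than $\kappa/2$ if $k_0$ is large and $\kappa$ is small. The inadmissible values are countable, so a suitable $t$ remains. $\square$

The same failure occurs with exact evaluations of a smooth contraction that is as close to affine as we please.

**Corollary 4.3.** *Suppose that $\|A\|<1$, $N=\infty$, and $|P_k|\to\infty$. There is a $C^\infty$ map $h:\mathcal H\to\mathcal H$, bounded together with each of its derivatives, with the following property. For all sufficiently small admissible $t$, the map $g+th$ is a contraction, and Algorithm AA applied to it from $x_0$ converges to a point that is not its fixed point.*

*Proof.* We first show that, in the run with errors (4.1), $\|\tilde x_k-x_0\|\ge\varrho$ for all $k\ge1$ and all small admissible $t$, where $\varrho>0$ is independent of $t$.

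Let $p_{k-1}$ be the GMRES polynomial, so that $r_{k-1}=p_{k-1}(A)r_0$ and $p_{k-1}(1)=1$. The polynomial $(1-t)zp_{k-1}(z)$ competes in the definition of $\tilde p_k$. Hence $\tilde\rho_k\le2\rho_{k-1}$ for $|t|\le1$, and this tends to zero. By (4.4), $f(\tilde x_{k+1})$ is within $\tilde\rho_k$ of the span of $Ar_0$, which does not contain $r_0$. So $\|f(\tilde x_{k+1})-f(x_0)\|$ is bounded below for large $k$, uniformly in $t$. For the finitely many remaining $k$, use continuity at $t=0$ and $\|f(x_{k+1})\|\le\|A\|\rho_k<\|r_0\|$. Since $f$ is Lipschitz, $\varrho$ exists.

Choose a smooth function $\varphi$ on $\mathbb R$ with $\varphi(0)=0$ and $\varphi=1$ on $[1,\infty)$, and set
$$h(x)=-\varphi\big(\|x-x_0\|^2/\varrho^2\big)\,Ar_0 .$$
For small $t$, the map $g+th$ is a contraction. By induction, Algorithm AA applied to it reproduces the run with errors (4.1). The iterates converge to $x_1$, where the residual of $g+th$ is $(1-t)Ar_0\ne0$. $\square$

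The hypotheses hold, for instance, when $A$ is multiplication by $z$ on $L^2[0.6,0.9]$ and $r_0=1$.

## 5. Practical considerations

We translate the two assumptions into familiar terms and then discuss the scope of the error model.

*Contractions.* The threshold for the contraction constant is $1/2$.

**Corollary 5.1.** *If $\|A\|\le c<1/2$, then Algorithm AA satisfies $\|\alpha^{(k)}\|_1\le(1-2c)^{-2}$ whenever $r_{k-1}\ne0$, and Theorem 3.1 holds with constants depending only on $c$. If $1/2<c<1$, then no bound on $\|\alpha^{(k)}\|_1$ and no constant $K$ in (3.2) can depend on $c$ alone, even for symmetric matrices.*

*Proof.* For $0<c<1/2$, we have $\|C\|\le\theta\equiv c/(1-c)<1$. With $\tau=0$ and $a=1-\theta$,
$$M=\frac{1+3\theta^2}{(1-\theta)^2}=\frac{1-2c+4c^2}{(1-2c)^2}\le\frac1{(1-2c)^2}.$$

For $c>1/2$, fix $\lambda\in(1/2,c)$. Take a symmetric $A$ with $n$ distinct eigenvalues in $[\lambda,c]$, and take $x_0$ such that $N=n$. Then $|P_n|\ge\Theta^n$ with $\Theta=\lambda/(1-\lambda)>1$. The errors (4.1) have size $\epsilon=|t|\|Ar_0\|$. For any fixed $K$ and small admissible $t$, we have $k_*=n$. By (4.2), $\|f(\tilde x_{n+1})\|/\epsilon\to|1-P_n|\ge\Theta^n-1$ as $t\to0$, and $n$ is arbitrary. $\square$

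*Compact and self-adjoint operators.* If $A$ is compact and $B$ is coercive, then $C$ is compact and Assumption 2.3 holds, with $C_1$ of finite rank. This covers coercive integral equations of the second kind. For self-adjoint operators, the threshold is again $1/2$.

**Corollary 5.2.** *Let $A$ be self-adjoint with spectrum in $(-\infty,1)$.*

(a) *If the spectral subspace for $(\lambda,1)$ is finite-dimensional for some $\lambda<1/2$, then Theorem 3.1 applies for every $x_0$.*

(b) *If the spectrum has infinitely many points in $(\lambda,1)$ for some $\lambda>1/2$, then there is an $x_0$ for which the false convergence of Theorem 4.1 and the conclusion of Theorem 4.2 both hold.*

*Proof.* In (a), $B$ is positive definite, and we let $C_1$ be the part of $C$ on the given spectral subspace. On the remaining spectrum, $|z/(1-z)|$ is bounded by some $\theta<1$.

In (b), choose infinitely many disjoint open subintervals of $(\lambda,1)$ that meet the spectrum. Let $r_0$ be a convergent sum of nonzero vectors from their spectral subspaces, and set $x_0=x_*-B^{-1}r_0$. Then $N=\infty$. The run stays in $x_0+\mathcal H'$, where $\mathcal H'$ is the spectral subspace for $(\lambda,1)$. On $\mathcal H'$, Assumption 2.4 holds with $\Theta=\lambda/(1-\lambda)$. $\square$

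*The relaxation parameter.* Anderson's step with a constant parameter $\beta>0$ is Algorithm AA applied to $x\mapsto x+\beta f(x)$. In exact arithmetic, $\beta$ does not affect the associated GMRES iterates. It does replace $C$ by $C_\beta=(\beta B)^{-1}-I$.

**Corollary 5.3.** *Suppose that $\langle Bv,v\rangle\ge\mu\|v\|^2$ for all $v$, with $\mu>0$. If $\beta>1/(2\mu)$, then $\|C_\beta\|<1$, and the relaxed problem satisfies Assumption 2.3. If $\beta<\mu/(2\|B\|^2)$, it satisfies Assumption 2.4. For self-adjoint $B$, the latter condition can be weakened to $\beta<1/(2\|B\|)$.*

*Proof.* For $u=\beta Bv$, we have $C_\beta u=v-u$. If $2\beta\mu>1$, then
$$\|v-u\|^2\le\|u\|^2-(2\beta\mu-1)\|v\|^2\le\Big(1-\frac{2\beta\mu-1}{\beta^2\|B\|^2}\Big)\|u\|^2 .$$
For the other assertions, note that the real part of every point of $W(B^{-1})$ is at least $\mu/\|B\|^2$, and at least $1/\|B\|$ if $B$ is self-adjoint. $\square$

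Thus damping, the usual remedy for an unruly fixed-point iteration, eventually moves every coercive problem into the unstable class. The choice $\beta=1/\mu$ is stable, with $K$ polynomial in $\|B\|/\mu$, even if the relaxed fixed-point iteration itself diverges. This conclusion concerns linear problems. On nonlinear ones, longer steps also enlarge the nonlinear remainder.

*Rounding errors.* Algorithm IAA is designed to include floating-point implementations. A Householder least-squares solve is exact for data with small columnwise perturbations [6, Chap. 20]. Perturbations of $\tilde f_k$ and of the differences $\tilde f_{i+1}-\tilde f_i$ can be rewritten as vectors $\eta_i^{(k)}$. In this sense, Theorem 3.1 is a counterpart, for the stable class, of the backward stability of GMRES [3]. We have not tracked the dimension-dependent factors that relate $\epsilon$ to the unit roundoff. The errors (4.1) are structured, and we make no claim that random rounding errors are equally harmful.

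## 6. Concluding summary

Steady convergence of GMRES does not make untruncated Anderson acceleration stable. By Theorem 2.1, the coefficients are governed by minors of a compression of $A(I-A)^{-1}$. When the numerical radius of this operator is below one, or more generally under Assumption 2.3, the coefficients are bounded at all depths. The method then attains a residual proportional to its errors (Theorem 3.1). When the numerical range is at distance greater than one from the origin, the coefficients grow exponentially. If the Krylov space is also infinite-dimensional, one arbitrarily small error can send the iterates back to $g(x_0)$ while the least-squares residual tends to zero (Theorem 4.1).

Some cases remain open. For an operator in neither class, Theorem 4.1 gives a sufficient condition for failure in terms of the starting point, but we do not have a complete characterization. We have not settled stability at the endpoint $c=1/2$. Our results describe a truncated or column-dropping implementation only until it first discards a column.
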